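# STOCHASTIC APPROXIMATION WITHOUT A LIAPUNOV FUNCTION: THE BROUWER DEGREE CRITERION AND ITS SHARPNESS

Claude

*Autonomous unpublished manuscript*

One deterministic algorithm is constructed for finding a zero of a continuous regression function $h:R^m\to R^m$, with no stability assumption. Let $\varepsilon^*(h)$ be the supremum of $\min_{\partial U}\|h\|$ over the bounded open sets $U$ on which $h$ has nonzero Brouwer degree. If the measurement errors satisfy

$$\limsup_{n\to\infty}\frac1n\Big\|\sum_{i=1}^n\xi_{i+1}\Big\|=\varepsilon<\varepsilon^*(h),$$

then the points $x_n$ at which $h$ is measured are bounded, $x_{n+1}-x_n\to0$, and $\limsup\|h(x_n)\|\le\varepsilon$. In particular, they converge to a zero if $\varepsilon=0$ and the zeros are isolated. The threshold is exact: any algorithm that solves all smooth equations with a single nondegenerate root, despite finitely many wrong measurements, is made unbounded by some errors with $\limsup\|\xi_n\|\le\varepsilon^*(h)$. If the limit has a nonsingular Jacobian and the errors are martingale differences with locally bounded conditional variance, the algorithm ends as a Robbins–Monro recursion with estimated gain, and its estimates have the same first-order expansion as with the optimal gain. The results are asymptotic, and the initial search may be very long.

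stochastic approximation \* Brouwer degree \* randomly varying truncation \* robustness to noise \* necessary and sufficient condition

## 1. Introduction

Convergence theorems for the Robbins–Monro (RM) algorithm [1] rest on two hypotheses, one on the noise and one on the regression function $h$. The first is well understood. For the step size $1/n$, Clark [2] identified it as the law of large numbers for the errors. Chen, Guo and Gao [3], using the expanding truncations of Chen and Zhu [4], freed this result from growth restrictions on $h$. They also showed that errors which are small on average cause only a small bias.

The hypothesis on $h$ in [3] is that the equation $\dot x=h(x)$ has a global Liapunov function. The authors suggest that their conditions may be the weakest among those used up to then. A hypothesis of this kind has remained in the later theory [5–7]. Without it the RM iterates may approach a cycle or another chain recurrent set instead of a zero [8].

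Several methods avoid the stability of $h$ at some other cost. Ruppert [9] uses $\|h\|^2$ as a Liapunov function, which requires derivatives and the absence of spurious stationary points. Bisection needs only a change of sign, but is one-dimensional; see [10] for recent results. Global search methods such as [11] keep sampling away from the solution, so their measurement points do not converge. This matters whenever $x_n$ is an input actually applied to a system.

In this paper we ask which continuous regression functions can be handled, with convergent measurement points, under the noise condition of [3]. The answer is topological. It suffices that $h$ have nonzero degree on some bounded open set. The algorithm is not told this set, a modulus of continuity, or a rate for the noise (Theorem 1). No algorithm that solves all smooth equations with one nondegenerate root can handle any further function, or tolerate more noise (Theorem 2). At a nondegenerate zero and under martingale noise, this generality costs nothing to first order (Theorem 3). To our knowledge, no characterization of this kind has been given before.

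Several ingredients are borrowed. Following approximate zeros through ever finer grids is the idea of the fixed point algorithms of Scarf [12] and of Eaves and Saigal [13], which use exact function values. Our convex hull test resembles the bounding polytopes of Pasupathy and Schmeiser [14]. The expanding bounds come from [4], and restarting along a fixed enumeration is familiar from universal adaptive control [15]. The gain is estimated by finite differences, following Venter [16]. The relation between degree and zeros that survive perturbation is known [17, 18], and Lemma 3 is a version of it.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\tau$ denotes transposition, and $B_R=\{x:\|x\|\le R\}$.

## 2. Main results

Let $h:R^m\to R^m$ be continuous and unknown. At time $n\ge1$ an algorithm chooses a *design point* $x_n$ from the past data and observes

$$y_{n+1}=h(x_n)+\xi_{n+1}.\tag{1}$$

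Put $S_n=\sum_{i=1}^n\xi_{i+1}$. We use either of two conditions on the errors.

**A.** $\limsup_{n\to\infty}\|S_n\|/n=\varepsilon<\infty$.

**A′.** $\{\xi_n,\mathcal F_n\}$ is a martingale difference sequence with $E(\|\xi_{n+1}\|^2\mid\mathcal F_n)\le\varphi(x_n)$, where $\varphi$ is continuous and of arbitrary growth. In this case we put $\varepsilon=0$.

Condition A is that of [3]. It concerns a single sample path, and the errors may depend on the design points in any way.

Define

$$\varepsilon^*(h)=\sup\Big\{\min_{\partial U}\|h\|:\ U\text{ bounded and open},\ 0\notin h(\partial U),\ \deg(h,U,0)\ne0\Big\},\tag{2}$$

with $\sup\emptyset=0$. The condition on the regression function is

**D.** $\varepsilon^*(h)>0$; that is, $h$ has nonzero degree on some bounded open set.

**Remark 1.** Condition D holds in each of the following cases.

(a) There is a $C^1$ function $v$ tending to infinity with $h^\tau v_x<0$ outside a bounded set, as in [3]. The degree on large balls is then $(-1)^m$ by [19].

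(b) $h$ has a zero with a nonsingular Jacobian, whatever its eigenvalues and however $h$ behaves elsewhere.

(c) $h(z)=z^2$ in the complex plane. The degree is 2, so no nonsingular gain matrix reduces this case to (a).

(d) $h(x)=G(\Pi x)+\Pi x-x$, where $\Pi$ is the projection onto a compact convex set and $G$ is continuous on that set. Here $\varepsilon^*(h)=\infty$, and the projections of the zeros are the solutions of the variational inequality for $G$. No monotonicity is needed, so Nash equilibria of concave games with continuous gradients are included.

By the stability of the degree and Lemma 3 below, Condition D fails exactly when $h$ is a locally uniform limit of functions without zeros.

We now describe the algorithm. A *cube of level* $\ell\ge1$ is a set $Q=2^{-\ell}(k+[0,1]^m)$ with $k\in Z^m$. Its centre is $c_Q$. Two distinct cubes are *neighbours* if they intersect and their levels differ by at most one. Let $\mathcal N(Q)$ be the finite set consisting of $Q$ and its neighbours.

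Enumerate the cubes of all levels as $Q_0,Q_1,\dots$. Choose $M_\sigma\uparrow\infty$ such that $Q_\sigma\subset\Omega_\sigma=[-M_\sigma,M_\sigma]^m$. Put

$$T(t)=\lceil t\log(t+2)\rceil,$$

so that $T(t)>t$ for $t\ge1$ and $T(t)/t\to\infty$. Below, $t$ denotes the number of measurements made before the operation being described.

**(I) Labels.** To *label* a cube $Q$ of level $\ell$, take $x_n=c_Q$ for $t<n\le T(t+4^{m\ell})$ and let $L(Q)$ be the mean of these measurements. A cube is labelled at most once, and its label is kept. To *inspect* $Q$ is to label all unlabelled members of $\mathcal N(Q)$. An inspected cube is *active* if

$$0\in\operatorname{conv}\{L(P):P\in\mathcal N(Q)\}.\tag{3}$$

**(II) RM runs.** A run is a succession of stages. A stage with centre $z$ and radius $r\le1$ begins with *probes*: $q=\lceil rt\rceil$ measurements at each of $z,z+re_1,\dots,z+re_m$, in this order, where the $e_i$ are the coordinate vectors. Let $\bar y_0,\dots,\bar y_m$ be their means, and let $\hat H$ be the matrix with columns $(\bar y_i-\bar y_0)/r$. With $s=t+(m+1)q$, the stage continues with the *RM steps*

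$$x_{s+1}=z,\qquad x_{n+1}=x_n-\frac1n\hat H^{-1}y_{n+1},\qquad s<n\le T(s).\tag{4}$$

The run is *truncated*, that is, abandoned, as soon as one of the following occurs:

- $\hat H$ is singular;
- (4) produces a point at distance greater than $r$ from $z$, in which case that point is discarded;
- at the end of the stage, the mean of the measurements used in (4) has norm greater than $r$.

Otherwise the next stage begins, with centre $x_{T(s)+1}$ and radius $r/2$.

**(III) Searches.** The algorithm performs searches $\sigma=0,1,\dots$, beginning each when the previous one ends. Search $\sigma$ first inspects $Q_\sigma$. It ends if $Q_\sigma$ is not active, and otherwise visits $Q_\sigma$.

A *visit* to a cube $Q$ of level $\ell$ consists of inspecting all neighbours of $Q$ and then starting a run with centre $c_Q$ and radius $1/\ell$. If this run is truncated, the search continues depth first:

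- If $Q$ has active neighbours contained in $\Omega_\sigma$ and not yet visited in this search, it visits the one of least index.
- If there is none and $Q\ne Q_\sigma$, it revisits the cube from which $Q$ was first reached in this search.
- If there is none and $Q=Q_\sigma$, the search ends.

Every visit makes at least one measurement, and only finitely many cubes are labelled at any time. Hence $x_n$ is defined for all $n$. The algorithm depends only on $m$.

**Theorem 1.** *Let $h$ be continuous, and let Condition A or A′ hold with $\varepsilon<\varepsilon^*(h)$. Then, almost surely in the case of A′, the design points of (I)–(III) are bounded and*

$$x_{n+1}-x_n\to0,\qquad\limsup_{n\to\infty}\|h(x_n)\|\le\varepsilon.\tag{5}$$

*If $\varepsilon=0$, their limit points form a compact connected set of zeros of $h$. If in addition the zero set is totally disconnected, for example countable, then $x_n$ converges to a zero.*

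A converse must exclude algorithms tailored to one equation, such as $x_n\equiv x^0$. Call $g:R^m\to R^m$ a *test function* if it is $C^\infty$, has exactly one zero, and has a nonsingular Jacobian there. Call an algorithm, possibly randomized, *consistent* if

$$\liminf_{n\to\infty}\|g(x_n)\|=0\quad\text{a.s.}$$

whenever the regression function is a test function $g$ and the errors, which may depend on the past, are almost surely zero from some time on. By Theorem 1, algorithm (I)–(III) is consistent.

**Theorem 2.** *Let $h$ be continuous with $\varepsilon^*(h)<\infty$. For every consistent algorithm there are errors, with $\xi_{n+1}$ a function of $x_1,\dots,x_n$, such that almost surely*

$$\limsup_{n\to\infty}\|\xi_n\|\le\varepsilon^*(h)\qquad\text{and}\qquad\sup_n\|x_n\|=\infty.$$

The two theorems give the following characterization.

**Corollary.** *Let $h$ be continuous and $0\le\varepsilon<\infty$. There is a consistent algorithm whose design points are bounded for all errors with $\limsup\|S_n\|/n\le\varepsilon$ if and only if $\varepsilon<\varepsilon^*(h)$. In particular, Condition D is necessary and sufficient for the existence of a consistent algorithm with bounded design points and $h(x_n)\to0$ whenever $S_n/n\to0$.*

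**Remark 2.** The bound in (5) is also optimal. If $\xi_n\equiv c$ with $\|c\|=\varepsilon<\varepsilon^*(h)$, the data are exact measurements of $h+c$, which satisfies Condition D. Any algorithm that drives the residual to zero for all such functions therefore gives $\|h(x_n)\|\to\varepsilon$.

If $x^0$ is the only zero and $\|h\|$ is bounded away from zero at infinity, (5) yields a distance bound of the type proved in [3]:

$$\limsup_{n\to\infty}\|x_n-x^0\|\le\sup\{\|x-x^0\|:\|h(x)\|\le\varepsilon\}\xrightarrow[\varepsilon\to0]{}0.$$

The necessity of $S_n/n\to0$ proved in [3] is a property of the recursion studied there, and is not claimed for (I)–(III).

For the rate of convergence, define the estimate $\hat x_n$ to be the centre of the current stage if $n$ is a probe, and $\hat x_n=x_n$ otherwise.

**Theorem 3.** *Let $h$ be continuous, and let $x^0$ be a zero at which $h$ is differentiable with nonsingular Jacobian $H$.*

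(a) *Suppose that $S_n=O(n^{1-\gamma})$ for some $\gamma\in(0,1)$ and that $x^0$ is a limit point of $\{x_n\}$. Then $x_n\to x^0$, and the algorithm reaches a run that is never truncated. In this run $\hat H\to H$, the probes have density zero, and $\hat x_n-x^0=O(n^{-\gamma})$.*

(b) *Under Condition A′, let $\mathcal E$ be the event that $x^0$ is a limit point of $\{x_n\}$. Then the conclusions of* (a) *hold a.s. on $\mathcal E$ for every $\gamma<1/2$, and*

$$I_{\mathcal E}\Big(\sqrt n\,(\hat x_{n+1}-x^0)+H^{-1}\frac{S_n}{\sqrt n}\Big)\to0\quad\text{in probability}.\tag{6}$$

If $x^0$ is the only zero, then $P(\mathcal E)=1$ by Theorem 1. If moreover $S_n/\sqrt n\Rightarrow N(0,\Gamma)$, then

$$\sqrt n(\hat x_n-x^0)\Rightarrow N\big(0,H^{-1}\Gamma(H^{-1})^\tau\big).$$

This is the optimal covariance attained, for stable problems, by averaging [20].

**Remark 3.** We claim no useful finite-time bound. Some slowness is inherent in the problem. Even with exact values, the worst-case cost of finding a Brouwer fixed point is exponential in $m$ [21].

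Moreover, Condition A allows almost all measurements to carry no information. Let $h$ be bounded, let $b_n$ be independent Bernoulli variables with means $p_n=\min\{1,\log^2(n+1)/n\}$, and let $y_{n+1}=b_nh(x_n)/p_n$. Since $\sum1/(n^2p_n)<\infty$, Condition A holds a.s. with $\varepsilon=0$. Yet only $O(\log^3n)$ of the first $n$ measurements depend on $h$.

## 3. Finiteness of the number of searches

We show that some search never ends (Theorem 4). The first lemma says that labels of high level are accurate up to $\varepsilon$. The second says that the degree then forces an infinite connected family of active cubes.

Let $\delta_\ell(R)$ be the maximum of $\|L(Q)-h(c_Q)\|$ over the cubes of level $\ell$ with $c_Q\in B_R$ that are ever labelled. If there are none, put $\delta_\ell(R)=0$.

**Lemma 1.** *Under Condition A, and almost surely under Condition A′,*

$$\limsup_{\ell\to\infty}\delta_\ell(R)\le\varepsilon\qquad\text{for all }R.\tag{7}$$

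*If $S_n=O(n^{1-\gamma})$ with $\gamma\in(0,1)$, then $\delta_\ell(R)=O(2^{-\gamma\ell})$.*

**Proof.** Suppose that the labelling of $Q$ begins after $t$ measurements, and put $N=T(t+4^{m\ell})$. Then

$$L(Q)-h(c_Q)=\frac{S_N-S_t}{N-t},\qquad N-t\ge4^{m\ell},\qquad\frac tN\le\frac1{\log(4^{m\ell}+2)}<\frac23.$$

Under Condition A we have $\|S_t\|\le Ct$ for all $t$. As $\ell\to\infty$, $N\to\infty$ and $t/N\to0$ uniformly in $t$, which gives (7). If $S_n=O(n^{1-\gamma})$, the error is $O(N^{-\gamma})=O(2^{-\gamma\ell})$.

Under Condition A′, write the error as $\sum_na_n\xi_{n+1}$, where $a_n=1/(N-t)$ if measurement $n$ is used to label $Q$, and $a_n=0$ otherwise. The $a_n$ are $\mathcal F_n$-measurable and $\sum a_n^2\le4^{-m\ell}$. So the mean square error is at most $\varphi(c_Q)4^{-m\ell}$. There are $O(2^{m\ell})$ cubes of level $\ell$ with centre in $B_R$. Hence $E\sum_\ell\delta_\ell(R)^2<\infty$ for each integer $R$, and (7) holds a.s. with $\varepsilon=0$. ∎

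From now on we fix a sample path on which (7) holds. We use the continuation theorem of Leray and Schauder [22] in the following form.

*Let $U\subset R^m$ be bounded and open. Let $F:\bar U\times[a,b]\to R^m$ be continuous, with no zero on $\partial U\times[a,b]$ and with $\deg(F(\cdot,a),U,0)\ne0$. Then some connected set of zeros of $F$ meets both $U\times\{a\}$ and $U\times\{b\}$.*

A family of cubes is called *connected* if any two members can be joined by a chain of neighbours within the family.

**Lemma 2.** *Suppose that every cube is labelled and that (7) holds with $\varepsilon<\varepsilon^*(h)$. Then some bounded set contains an infinite connected family of active cubes.*

**Proof.** By (2) there is a bounded open set $U$ with $\deg(h,U,0)\ne0$ and $\min_{\partial U}\|h\|>\varepsilon$.

We interpolate the labels, treating the level as an extra coordinate. Let $\Lambda(u)=\max\{1-|u|,0\}$. For a cube $Q$ of level $\ell$, $x\in R^m$ and $u\ge1$, put

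$$\psi_Q(x,u)=\Lambda(u-\ell)\prod_{i=1}^m\Lambda\big(2^\ell(x-c_Q)^{(i)}\big),\qquad F(x,u)=\sum_Q\psi_Q(x,u)L(Q).$$

The $\psi_Q$ form a locally finite partition of unity on $R^m\times[1,\infty)$, so $F$ is continuous. Also,

$$\psi_Q(x,u)>0\quad\Longrightarrow\quad|u-\ell|<1,\quad\|x-c_Q\|_\infty<2^{-\ell}.\tag{8}$$

By (7), (8) and the uniform continuity of $h$ on bounded sets, there is an integer $k\ge1$ such that

$$\max_{x\in\bar U}\|F(x,u)-h(x)\|<\min_{\partial U}\|h\|\qquad\text{for all }u\ge k.$$

For such $u$, the map $F(\cdot,u)$ has no zero on $\partial U$ and has the same degree as $h$. Thus for every integer $k'>k$ there is a connected set $Z_{k'}\subset U\times[k,k']$ of zeros of $F$ meeting both $U\times\{k\}$ and $U\times\{k'\}$.

To a cube $P$ of level $j$ attach the box $\tilde P=P\times[j-\frac12,j+\frac12]$. These closed boxes form a locally finite cover of $R^m\times[1,\infty)$. Two of them, $\tilde P$ and $\tilde Q$, intersect exactly when $Q\in\mathcal N(P)$.

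We claim that $P$ is active whenever $\tilde P$ contains a zero $(x,u)$ of $F$. Let $Q$ have level $\ell$ and $\psi_Q(x,u)>0$. By (8), $|j-\ell|\le1$, and the distance from $x$ to $Q$ in the maximum norm is less than $2^{-\ell-1}$. Both $P$ and $Q$ are unions of cubes of level $\ell+1$. Their distance in this norm is therefore a multiple of $2^{-\ell-1}$, and so it is zero. Hence $Q\in\mathcal N(P)$. The equation $F(x,u)=0$ now gives (3) for $P$, which proves the claim.

Let $\mathcal C_{k'}$ be the finite family of cubes whose boxes meet $Z_{k'}$. Its members are active and meet $U$. It contains a cube of level $k$ and a cube of level $k'$. It is connected, since otherwise the boxes would split $Z_{k'}$ into two disjoint nonempty relatively closed sets.

Only finitely many cubes of level $k$ meet $U$, so one of them belongs to $\mathcal C_{k'}$ for infinitely many $k'$. The union of these families has the required properties. ∎

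**Theorem 4.** *Under the conditions of Theorem 1, only finitely many searches are started.*

**Proof.** Suppose that every search ends. Then every $Q_\sigma$ is inspected, so every cube is labelled. Let $\mathcal C$ be the family given by Lemma 2.

All members of $\mathcal C$ lie in $\Omega_\sigma$ once $\sigma$ is large. Since $\mathcal C$ is infinite, we can choose such a $\sigma$ with $Q_\sigma\in\mathcal C$.

Search $\sigma$ leaves a cube for the last time only after all its active neighbours in $\Omega_\sigma$ have been visited. Since this search ends, it has visited every member of $\mathcal C$. This is impossible, because a search that ends makes only finitely many visits. ∎

## 4. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The radii in a run are halved at each stage, so a run with initial radius $r$ stays within $2r$ of its first centre. Hence, for a constant $c$ depending only on $m$,

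$$\|x_n-c_Q\|\le c/\ell\quad\text{throughout a visit to a cube }Q\text{ of level }\ell.\tag{9}$$

By Theorem 4 there is a last search $\sigma$. It visits only cubes in $\Omega_\sigma$, so $\{x_n\}$ is bounded.

Under Condition A′ it follows that $\sup_n\varphi(x_n)<\infty$ a.s. The local convergence theorem for martingales [23, Theorem 2.17] and Kronecker's lemma then give

$$S_n=o(n^{1-\gamma})\quad\text{a.s., for every }\gamma<1/2.\tag{10}$$

So Condition A holds in either case. There are two possibilities for the last search.

*Case 1: it makes infinitely many visits.* A cube $Q$ is visited at most $|\mathcal N(Q)|$ times in one search, and $\Omega_\sigma$ contains finitely many cubes of each level. Therefore the level of the visited cube tends to infinity.

Successive visits are made to neighbours, and each visit makes a measurement. Thus (9) gives $x_{n+1}-x_n\to0$.

A visited cube $Q$ is active, so by (3),

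$$\|h(c_Q)\|\le\max_{P\in\mathcal N(Q)}\big(\|L(P)-h(c_P)\|+\|h(c_P)-h(c_Q)\|\big).$$

By (7) and uniform continuity, the upper limit of the right side is at most $\varepsilon$. Together with (9), this proves (5).

*Case 2: one of its runs is never truncated.* The radii are summable, so $x_n$ converges to some $x^\infty$. The mean of the measurements used in the RM steps of a stage equals

$$h(x^\infty)+o(1)+\frac{S_{T(s)}-S_s}{T(s)-s}.$$

Its norm is at most the radius of the stage, which tends to zero. Since $T(s)/s\to\infty$, the norm of the last term has upper limit at most $\varepsilon$. Hence $\|h(x^\infty)\|\le\varepsilon$, and (5) holds again.

Finally, the limit points of a bounded sequence whose increments tend to zero form a compact connected set. The last two assertions follow. ∎

For Theorem 2 we need to remove zeros by a small perturbation. The first part of the next proof follows the extendability criterion of [18, Lemma 3.3].

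**Lemma 3.** *Let $a>\varepsilon^*(h)$ and $R>0$. There are a smooth function $f:R^m\to R^m$ without zeros and a test function $g$ such that $g=f$ and $\|f-h\|<a$ on $B_R$.*

**Proof.** We use the following standard fact. Let $V$ be bounded, open and connected, and let $p\in V$. Let a continuous map $\bar V\to R^m$ have finitely many zeros, none on $\partial V$. Then it can be altered on a compact subset of $V$ so that it has no zero except possibly $p$. If its degree on $V$ is zero, it can be altered so that it has no zero at all.

For $m=1$ this is clear. For $m\ge2$, move the zeros into a small ball about $p$ by a compactly supported diffeomorphism of $V$. Inside the ball, replace the map by the cone over its boundary values. If the degree is zero, use instead a zero-free extension, which exists by Hopf's theorem [24].

Choose $b,\eta>0$ with $\varepsilon^*(h)<b-\eta$ and $b+\eta<a$. By Sard's theorem there is a smooth $h_1$ with $\|h_1-h\|<\eta$ on $B_{R+1}$ that has finitely many zeros in $B_{R+1}$, none on its boundary.

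Consider the finitely many components $V$ of the open set

$$\{x:\|x\|<R+1,\ \|h_1(x)\|<b\}$$

that contain zeros of $h_1$. The map $h_1$ does not vanish on $\partial V$. There are two cases.

- If $V\subset B_R$, then $\|h_1\|=b$ on $\partial V$. There $\|h\|>b-\eta>\varepsilon^*(h)$ and $\|h-h_1\|<b$. By (2), $\deg(h_1,V,0)=\deg(h,V,0)=0$, and we remove all zeros in $V$.
- Otherwise, we leave at most one zero in $V$, at a point outside $B_R$.

We obtain a continuous map $h_2$ with no zero in $B_R$, which equals $h_1$ wherever $\|h_1\|\ge b$. For $\kappa>0$ put

$$h_3=\Big(1-\frac b{\max\{b,\|h_1\|\}}\Big)h_1+\kappa h_2.$$

This is a positive multiple of $h_1$ where $\|h_1\|\ge b$, and equals $\kappa h_2$ elsewhere. So it has no zero in $B_R$. For small $\kappa$,

$$\|h_3-h\|\le b+\eta+\kappa\max_{B_R}\|h_2\|<a\quad\text{on }B_R.$$

Approximate $h_3$ by a polynomial map $h_4$ with the same two properties. Then $h_4$ has no zero in some $B_{R'}$ with $R'>R$. Let $\chi:R^m\to[0,1]$ be smooth, equal to 1 on $B_R$ and to 0 outside $B_{R'}$. The function $f(x)=h_4(\chi(x)x)$ has no zeros and agrees with $h_4$ on $B_R$. Outside $B_{R'}$ it equals the constant $w_1=h_4(0)\ne0$.

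Complete $w_1$ to a basis $w_1,\dots,w_m$. Take smooth real functions $\alpha,\beta$ with $\alpha=1$ and $\beta=0$ on $(-\infty,R'+1]$, such that $\alpha$ has exactly one zero, this zero is simple, and $\beta$ does not vanish there. Let $g=f$ where $x^{(1)}\le R'$, and elsewhere let

$$g(x)=\alpha(x^{(1)})w_1+\beta(x^{(1)})\sum_{i=2}^mx^{(i)}w_i.$$

Then $g$ is a test function and agrees with $f$ on $B_R$. ∎

**Proof of Theorem 2.** By Lemma 3 there are test functions $g_j$, $j\ge1$, such that $g_j$ has no zero in $B_j$ and

$$\|g_j-h\|<\varepsilon^*(h)+1/j\quad\text{on }B_j.$$

We generate the errors using a counter $J$, initially 1. If $x_n\in B_J$, put $\xi_{n+1}=g_J(x_n)-h(x_n)$, so that $y_{n+1}=g_J(x_n)$. If $x_n\notin B_J$, put $\xi_{n+1}=0$ and increase $J$ by one.

We show by induction that $J$ almost surely reaches every value. Suppose that it reaches $j$ almost surely. Consider a second experiment, with the same randomization of the algorithm. Its measurements are generated as above until $J$ reaches $j$, and are $y_{n+1}=g_j(x_n)$ ever after.

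This second experiment has regression function $g_j$, and its errors are eventually zero. By consistency, $\liminf\|g_j(x_n)\|=0$ a.s. Since $\min_{B_j}\|g_j\|>0$, its design points leave $B_j$ infinitely often.

The two experiments have the same design points up to and including the first one that lies outside $B_j$ while $J=j$. Hence $J$ reaches $j+1$ almost surely in the first experiment.

Thus $J\to\infty$ a.s. It follows that $\{x_n\}$ is unbounded and that $\limsup\|\xi_n\|\le\varepsilon^*(h)$. ∎

## 5. Proof of Theorem 3

We first show that a run which starts close enough to $x^0$, and late enough, is never truncated.

**Lemma 4.** *Let $x^0$ and $H$ be as in Theorem 3, and let $\|S_n\|\le Cn^{1-\gamma}$ for all $n$, with $\gamma\in(0,1)$. Consider a stage with centre $z$ and radius $r$ that begins after $t$ measurements, where $t^{-\gamma}\le r^3$.*

(i) *If $\|z-x^0\|\le2r$, then $\hat H=H+o(1)$ as $r\to0$, uniformly in $z$ and $t$.*

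(ii) *Put $\theta=1/(4\|H\|+4)$. There is an $r_0>0$ such that, if $r\le r_0$ and $\|z-x^0\|\le\theta r$, then the stage is completed without truncation. The next stage again satisfies $t^{-\gamma}\le r^3$ and $\|z-x^0\|\le\theta r$.*

**Proof.** (i) We have $s\le(2m+3)t$. The noise in each $\bar y_i$ is therefore at most

$$2Cs^{1-\gamma}/(rt)=O(t^{-\gamma}/r)=O(r^2).$$

Differentiability at $x^0$ gives $h(z+re_i)-h(z)=rHe_i+o(r)$. Dividing by $r$ proves (i).

(ii) By (i), for small $r$ the matrix $\hat H$ is invertible with $\|\hat H^{-1}\|\le2\|H^{-1}\|$. Moreover, whenever $\|x-x^0\|\le2r$,

$$\|x-x^0-\hat H^{-1}h(x)\|\le\tfrac12\|x-x^0\|,\qquad\|h(x)\|\le(\|H\|+1)\|x-x^0\|.\tag{11}$$

Put $d_n=x_n-x^0$. Multiplying (4) by $n$ and summing, we obtain, as long as there has been no truncation,

$$nd_{n+1}=sd_{s+1}+\sum_{i=s+1}^n\big(d_i-\hat H^{-1}h(x_i)\big)-\hat H^{-1}(S_n-S_s).\tag{12}$$

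The last term has norm at most $\beta n$, where $\beta=4C\|H^{-1}\|r^3$. We may assume that $2\beta\le\theta r/4$.

Define $p_{s+1}=\theta r$ and $p_{n+1}=(1-\frac1{2n})p_n$. Then

$$np_{n+1}=sp_{s+1}+\frac12\sum_{i=s+1}^np_i.$$

By (11), (12) and induction on $n$,

$$\|d_n\|\le p_n+2\beta\le2\theta r.$$

In particular $\|x_n-z\|\le3\theta r<r$, so the iterates never leave the ball. By (11), the mean of the measurements used in (4) has norm at most $r/2+O(r^3)$, which is less than $r$ for small $r$. Hence there is no truncation.

As $r\to0$ we have $t\to\infty$, and so $T(s)/s\to\infty$. For small $r$ this gives $p_{T(s)+1}\le\theta r/4$ and $T(s)^{-\gamma}\le t^{-\gamma}/8$. Thus $\|d_{T(s)+1}\|\le\theta r/2$ and $T(s)^{-\gamma}\le(r/2)^3$, as required. ∎

**Proof of Theorem 3.** (a) Condition D holds by Remark 1(b), and Theorem 1 applies with $\varepsilon=0$. The zero $x^0$ is isolated and the set of limit points is connected. Therefore $x_n\to x^0$.

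Suppose that Case 1 of the proof of Theorem 1 occurs. Then the visited cubes $Q$ have levels $\ell\to\infty$ and centres $c_Q\to x^0$. By Lemma 1, for $P\in\mathcal N(Q)$,

$$L(P)=H(c_Q-x^0)+o(\|c_Q-x^0\|)+O(2^{-\gamma\ell}).$$

Since $H$ is nonsingular, (3) gives $\|c_Q-x^0\|=O(2^{-\gamma\ell})$.

The run started at $Q$ has radius $1/\ell$. It begins with $t\ge4^{m\ell}$, because $Q$ has been labelled. For large $\ell$, Lemma 4(ii) therefore applies to all its stages, and it is never truncated. This contradicts Case 1, so there is a final run.

Let its $j$-th stage have centre $z_j$ and radius $r_j$, and begin after $t_j$ measurements. Then

$$r_{j+1}=r_j/2,\qquad\|z_j-x^0\|\le2r_j,\qquad t_{j+1}/t_j\to\infty.$$

Hence $t_j^{-\gamma}\le r_j^3$ for large $j$, and $\hat H\to H$ by Lemma 4(i). Moreover, summing over the probes of this run,

$$\sum_{n\text{ a probe}}\frac1n\le(m+1)\sum_j\Big(r_j+\frac1{t_j}\Big)<\infty.\tag{13}$$

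In particular, the probes have density zero.

For every $n\ge1$, let $K_n=\hat H^{-1}$ if $n$ is an RM step, and $K_n=0$ otherwise. Put

$$W_n=\sum_{i=1}^nK_i\xi_{i+1},\qquad d_n=\hat x_n-x^0,\qquad w_n=d_n-K_nh(\hat x_n).$$

From the first time $n_0$ of the final run onwards, $d_{n+1}=d_n-K_ny_{n+1}/n$ and $K_nh(x_n)=K_nh(\hat x_n)$. Hence, for a fixed vector $b$,

$$nd_{n+1}=b+\sum_{i=n_0}^nw_i-W_n.\tag{14}$$

We have $\|w_n\|\le\eta_n\|d_n\|$, where $\eta_n=1$ at probes and $\eta_n\to0$ along RM steps.

Put $u_n=\|b\|+\sum_{i=n_0}^n\|w_i\|$. By (14),

$$u_{n+1}\le\Big(1+\frac{\eta_{n+1}}n\Big)u_n+\frac{\eta_{n+1}}n\|W_n\|.$$

By (13), for every $\lambda>0$ the product $\prod_{k=i}^{n-1}(1+\eta_{k+1}/k)$ is $O((n/i)^\lambda)$, uniformly in $n>i\ge n_0$. Therefore

$$u_n\le C_\lambda n^\lambda\Big(1+\sum_{i=n_0}^{n-1}\eta_{i+1}\|W_i\|\,i^{-1-\lambda}\Big).\tag{15}$$

The matrices $K_i$ are bounded, and are constant over the RM steps of each stage. Summing stage by stage gives

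$$W_n=O\Big(n^{1-\gamma}+\sum_{t_j\le n}t_j^{1-\gamma}\Big)=O(n^{1-\gamma}).$$

Taking $\lambda<1-\gamma$ in (15), we get $u_n=O(n^{1-\gamma})$. Then (14) gives $d_n=O(n^{-\gamma})$.

(b) By (10), part (a) applies a.s. on $\mathcal E$ for every $\gamma<1/2$. On $\mathcal E$ the sequences $K_n$ and $\varphi(x_n)$ are bounded, and by (13),

$$\frac1n\sum_{i=n_0}^n\eta_i^2\to0,\qquad V_n:=\sum_{i=1}^n\|K_i-H^{-1}\|^2\varphi(x_i)=o(n).\tag{16}$$

Each $K_i$ is $\mathcal F_i$-measurable. For $M>0$, delete from $W_n$ the terms for which $\|K_i\|>M$ or $\varphi(x_i)>M$. The resulting martingale has second moment at most $M^3n$. The events on which no term is ever deleted cover $\mathcal E$ as $M\to\infty$. Consequently, on $\mathcal E$,

$$\sum_{i\le n}\|W_i\|^2i^{-7/4}=O_P(n^{1/4}).$$

By (16), $\sum_{i=n_0}^{n-1}\eta_{i+1}^2i^{-3/4}=o(n^{1/4})$. The Cauchy–Schwarz inequality in (15), with $\lambda=1/4$, now gives $u_n=o_P(\sqrt n)$ on $\mathcal E$.

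It remains to compare $W_n$ with $H^{-1}S_n$. For $\kappa>0$, the sum

$$\sum_{i=1}^nI_{[V_i\le\kappa n]}(K_i-H^{-1})\xi_{i+1}$$

has second moment at most $\kappa n$. It equals $W_n-H^{-1}S_n$ when $V_n\le\kappa n$. So for every $a>0$,

$$P\big(\mathcal E,\ \|W_n-H^{-1}S_n\|>a\sqrt n\big)\le\frac\kappa{a^2}+P(\mathcal E,\ V_n>\kappa n).$$

By (16) the last term tends to zero, and $\kappa$ is arbitrary. Thus $W_n=H^{-1}S_n+o_P(\sqrt n)$ on $\mathcal E$. Substituting this in (14) proves (6). ∎

## References

[1] H. Robbins and S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951) 400–407.

[2] D.S. Clark, Necessary and sufficient conditions for the Robbins–Monro method, Stochastic Process. Appl. 17 (1984) 359–367.

[3] H.F. Chen, L. Guo and A.J. Gao, Convergence and robustness of the Robbins–Monro algorithm truncated at randomly varying bounds, Stochastic Process. Appl. 27 (1988) 217–231.

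[4] H.F. Chen and Y.M. Zhu, Stochastic approximation procedure with randomly varying truncations, Scientia Sinica Ser. A 29 (1986) 914–926.

[5] H.F. Chen, Stochastic Approximation and Its Applications (Kluwer, Dordrecht, 2002).

[6] C. Andrieu, É. Moulines and P. Priouret, Stability of stochastic approximation under verifiable conditions, SIAM J. Control Optim. 44 (2005) 283–312.

[7] H.H. Nguyen, Q.D.T. Nguyen, D.A. Nguyen and S.T. Maguluri, Almost sure convergence of stochastic approximation: an interplay of noise and step size, arXiv:2602.10580 (2026).

[8] M. Benaïm, A dynamical system approach to stochastic approximations, SIAM J. Control Optim. 34 (1996) 437–472.

[9] D. Ruppert, A Newton–Raphson version of the multivariate Robbins–Monro procedure, Ann. Statist. 13 (1985) 236–245.

[10] Y. Yu, M. Banerjee and Y. Ritov, The root finding problem revisited: beyond the Robbins–Monro procedure, arXiv:2508.17591 (2025, revised 2026).

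[11] S. Yakowitz, A globally convergent stochastic approximation, SIAM J. Control Optim. 31 (1993) 30–40.

[12] H. Scarf, The approximation of fixed points of a continuous mapping, SIAM J. Appl. Math. 15 (1967) 1328–1343.

[13] B.C. Eaves and R. Saigal, Homotopies for computation of fixed points on unbounded regions, Math. Programming 3 (1972) 225–237.

[14] R. Pasupathy and B.W. Schmeiser, Retrospective approximation algorithms for the multidimensional stochastic root-finding problem, Proc. 2004 Winter Simulation Conference (2004).

[15] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, Systems Control Lett. 6 (1985) 87–91.

[16] J.H. Venter, An extension of the Robbins–Monro procedure, Ann. Math. Statist. 38 (1967) 181–190.

[17] P. Franek, S. Ratschan and P. Zgliczynski, Quasi-decidability of a fragment of the first-order theory of real numbers, J. Automat. Reason. 57 (2016) 157–185; arXiv:1309.6280.

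[18] P. Franek and M. Krčál, Robust satisfiability of systems of equations, J. ACM 62 (2015); arXiv:1402.0858.

[19] H. Amann, A note on degree theory for gradient mappings, Proc. Amer. Math. Soc. 85 (1982) 591–595.

[20] B.T. Polyak and A.B. Juditsky, Acceleration of stochastic approximation by averaging, SIAM J. Control Optim. 30 (1992) 838–855.

[21] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.

[22] J. Leray and J. Schauder, Topologie et équations fonctionnelles, Ann. Sci. École Norm. Sup. 51 (1934) 45–78.

[23] P. Hall and C.C. Heyde, Martingale Limit Theory and Its Application (Academic Press, New York, 1980).

[24] J.W. Milnor, Topology from the Differentiable Viewpoint (University Press of Virginia, Charlottesville, 1965).
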